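# Uniform Assignments Characterize the Liftable Tables of First-Order MPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted algorithms for the Most Probable Explanation (MPE) query exploit *uniform assignments*, which give one value to many ground atoms. We ask which sets of potential tables make MPE liftable in every first-order model built from them. We answer this for all finite sets of tables over any finite range, hard constraints included. Call an assignment *order-uniform* if the value of an atom depends only on its predicate and the relative order of its arguments. Every set of tables falls in one of three classes, and one can decide which.

In the first class, an order-uniform MPE exists once the population exceeds a threshold that is independent of the number of predicates and parfactors. With boundedly many logical variables per parfactor, MPE then takes time polynomial in the model size and the logarithm of the population size. In the second class, every fixed model eventually has an order-uniform MPE, but the problem is NEXP-complete when the model is part of the input. In the third, a single fixed model is NEXP-complete. Thus, unless EXP = NEXP, uniformity is the only way in which a set of tables can guarantee liftability.

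## 1 Introduction

A first-order probabilistic model describes a large Markov network by a few parameterized factors and a population size $n$. Lifted inference tries to answer queries without building that network, and a model is *domain-liftable* if this takes time polynomial in $n$. For MPE one can hope for much more. Apsel and Brafman [1] observed that an MPE often gives the same value to all groundings of an atom. One variable can then stand for the whole group, and $n$ survives only as a number in the weights.

Their test, like the later single-occurrence rules [16, 17, 18], reads the logical structure and ignores the tables. They closed by suggesting that the tables could supply further uniform assignments. Sufficient conditions of this kind are known, such as tautologies at extremes [16] and exactness of a symmetric linear relaxation [5]. Lower bounds are known for unrestricted first-order models [4, 10]. These results do not locate the boundary, and do not say whether tables can make MPE liftable for a reason other than uniformity.

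In this paper we settle both questions. We fix a finite set of tables and allow every logical structure over it. Either all the resulting models have order-uniform MPEs on large populations, or one of them is NEXP-complete. A decidable condition on the tables separates the two cases.

The main technical contribution concerns how large the population must be. Ramsey's theorem gives a threshold that grows at least exponentially with the number of predicates, which is useless when the model is part of the input. We prove that for every set of tables on the tractable side of the propositional MPE dichotomy, the threshold does not depend on the number of predicates at all. First-order MPE then reduces to a propositional problem only a constant factor larger than the first-order description.

The closest earlier work is by Klin, Kopczyński, Ochremiak and Toruńczyk [12]. They show that a satisfiable system of hard constraints, defined by first-order formulas over an *infinite* set, has an order-invariant solution, and they classify the complexity of such systems. Costs and finite thresholds do not arise there. We also build on the propositional theory of valued constraints [13, 14, 15, 19] and on Zhuk's strong subalgebras [21].

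We begin with background and a walk-through of the three classes. Formal definitions and the classification follow, and then an extension to several populations. The longer proofs are in the appendices.

## 2 Background

### 2.1 Model Representation

We work with negative logarithms of potentials. A *table* over a finite set $D$ of values is a function $\phi:D^r\to\mathbb Q\cup\{\infty\}$, where $\infty$ represents a zero potential. A *language* $\Gamma$ is a finite set of tables. The *crisp version* of $\phi$ is $0$ where $\phi$ is finite and $\infty$ elsewhere. We write $\Gamma^+$ for $\Gamma$ together with the crisp versions of its tables.

A *network* over $\Gamma$ consists of variables and factors $\phi(x_1,\dots,x_r)$ with $\phi\in\Gamma$. Each factor has a positive integer multiplicity, written in binary. The *cost* of an assignment is the sum of its table entries, counted with multiplicity. An assignment is *feasible* if its cost is finite, and is an *MPE* if its cost is minimum.

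A *model* $M$ over $\Gamma$ consists of predicates with range $D$ and *parfactors*. A parfactor has a set $L$ of logical variables, a conjunction of inequalities $X\ne Y$ on $L$, a table from $\Gamma$ applied to atoms over $L$, and a multiplicity. A logical variable need not occur in an atom. The *width* of $M$ is the largest of all the sizes $|L|$ and predicate arities. Substituting individuals from $[n]=\{1,\dots,n\}$ in all legal ways gives the ground network $M_n$.

The *MPE problem* asks, given $n$ and a rational $t$ in binary, whether $M_n$ has an assignment of cost at most $t$. For bounded width it is in NEXP.

### 2.2 Fractional Polymorphisms and Cores

Operations on $D$ act on tuples and assignments coordinatewise. A *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$ on $r$-ary operations such that
$$\mathbb E_{g\sim\omega}\,\phi\big(g(t_1,\dots,t_r)\big)\le\frac1r\sum_{i=1}^r\phi(t_i)$$
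for every $\phi\in\Gamma$ and all tuples $t_i$ of finite cost. Let $\mathcal C$ be the set of operations that have positive probability in some fractional polymorphism. By the inequality, members of $\mathcal C$ preserve both the feasible assignments and the MPEs of any feasible network over $\Gamma^+$.

An operation of arity at least two is *cyclic* if rotating its arguments does not change it. We call $\Gamma$ *cyclic* if it has a fractional polymorphism supported on cyclic operations. The next lemma collects standard facts [13, 15, 19]. Appendix C proves them in the form we use.

**Lemma 1.**

(a) For every $r$ there is a network $J_r$ over $\Gamma^+$, with variable set $D^r$, whose MPEs are exactly the $r$-ary members of $\mathcal C$. The set $\mathcal C$ contains the projections and is closed under composition.

(b) If $\mathcal C$ contains a cyclic operation, then $\Gamma$ is cyclic.

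(c) There is a unary $e\in\mathcal C$ with $e\circ e=e$ whose range $A$ has the following properties. Every unary member of $\mathcal C$ is injective on $A$. Those that map $A$ into $A$ preserve every table on $A$. Some unary fractional polymorphism is supported on maps into $A$.

An operation is *idempotent* if $g(a,\dots,a)=a$ for all $a$. The *core algebra* $\mathbf A$ has universe $A$. Its operations are the restrictions of the members of $\mathcal C$ that preserve $A$ and are idempotent on it.

Let $g\in\mathcal C$, and let $\pi\in\mathcal C$ be unary with values in $A$. The map $a\mapsto\pi(g(a,\dots,a))$ permutes $A$. Its inverse $\rho$ is one of its powers, so
$$g^\pi=\rho\circ\pi\circ g|_A$$
is an operation of $\mathbf A$.

### 2.3 Known Results

For a variable $x$ of a feasible network, let $D_x$ be the set of values that $x$ takes in feasible assignments. The *pruned LP* chooses a distribution on $D_x$ for each variable, and a distribution on finite-cost tuples for each factor, with matching marginals. It minimizes the expected cost. We call $\Gamma$ *tight* if this minimum equals the MPE cost in every feasible network over $\Gamma$.

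**Fact 1** (Kolmogorov, Krokhin and Rolínek [13], with [7, 20] for the running time). If $\Gamma$ is cyclic, then it is tight, and an MPE of a network over $\Gamma$ can be found in polynomial time.

**Fact 2** ([2]; see also [21, Corollary 4.2.1]). A finite idempotent algebra with no cyclic term operation has a subalgebra with a homomorphism onto a two-element algebra whose operations are all projections.

A *subuniverse* is a subset closed under the operations. A subuniverse of $B^r$ is *subdirect* if it projects onto $B$ in each coordinate.

**Fact 3** (Zhuk [21]). Let $B$ be a finite idempotent algebra with at least two elements and a cyclic term operation. One of the following holds.

- *Affine case.* $B$ has a quotient with at least two elements on which some term acts as $x-y+z$ in an abelian group.
- *Strong case.* There is a nonempty family $\mathcal F$ of nonempty proper subuniverses such that every subdirect $R\subseteq B^r$ satisfies:
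  - (S1) For $U\in\mathcal F$ and coordinates $i,j$, the set $\{t_j:t\in R,\ t_i\in U\}$ is $B$ or belongs to $\mathcal F$.
  - (S2) If conditions $t_i\in U_i$, with $U_i\in\mathcal F$, can be met in $R$ two at a time, then they can be met together.

This combines Theorem 3.3, Lemma 3.4 and Theorem 3.5 of [21]. For $\mathcal F$, take the nontrivial subuniverses of the first available type among the following: binary absorbing with a fixed term, central, and PC.

## 3 Walk-through: Three Kinds of Tables

### 3.1 Hard Disequality

Let $D=\{0,1\}$, and let the only table forbid equal values. For $X\neq Y$, require $beats(X,Y)\ne beats(Y,X)$. No feasible assignment is invariant under permutations of the individuals. However, we may set $beats(x,y)=1$ exactly when $x<y$. So uniformity must be allowed to refer to an order.

A threshold is also needed. Requiring $p(X)\ne p(Y)$ for $X\neq Y$ is feasible at $n=2$, where the two individuals must be treated differently. This language is cyclic, by the majority operation. We will show that for cyclic languages such exceptions stop at a point that does not depend on the number of predicates.

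### 3.2 Hard Clauses

Now allow all three-literal clauses as hard constraints. With $m$ unary predicates and some auxiliary ones, a model can say that different individuals carry different $m$-bit strings. This is feasible exactly when $n\le2^m$. For each fixed model the exceptions eventually stop, but only after exponentially many individuals, which leaves room to encode an exponential computation. This language is tight, since all feasible assignments cost zero, and it is not cyclic.

### 3.3 Soft Disequality

Finally, let the table charge $1$ for equal values and $0$ otherwise. On a triangle, the MPE costs $1$ and the pruned LP costs $0$. We will turn any such gap into a device that rewards true atoms in an arbitrary clausal theory. Rewards can force a partial function to be total, so they simulate existential quantifiers. A single model is then hard.

## 4 Formal Definitions

### 4.1 Order-Uniform Assignments

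Suppose the arguments of a ground atom $P(a_1,\dots,a_r)$ take $j$ distinct values. Its *kind* $\kappa$ consists of $P$ and the surjection $[r]\to[j]$ that gives the rank of each argument. We write $|\kappa|=j$. For any tuple $T$ of $j$ distinct individuals, $\kappa[T]$ is the atom obtained by placing the entries of $T$ according to this surjection. Every ground atom is $\kappa[T]$ for a unique kind $\kappa$ and increasing $T$.

An assignment is *order-uniform* if atoms of the same kind have the same value.

For $n$ at least the width, the *reduced network* $M_n^\downarrow$ has one variable per kind. Consider a parfactor of multiplicity $w$ and a legal surjective substitution $L\to[j]$. They contribute one factor, on the kinds of the resulting atoms, with multiplicity $w\binom nj$.

Every grounding is uniquely such a surjection followed by an increasing map $[j]\to[n]$. Hence an order-uniform assignment has the same cost in $M_n$ and in $M_n^\downarrow$. This extends the uniform assignment reduction of [1].

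### 4.2 Decoders and Switches

For an $r$-ary operation $g$ and a map $\tau:[r]\to[s]$, the *minor* $g_\tau$ is
$$g_\tau(x_1,\dots,x_s)=g(x_{\tau(1)},\dots,x_{\tau(r)}).$$
A *decoder* assigns an index $\xi(g)\in[r]$ to every $r$-ary $g\in\mathcal C$ with $r\le7$, so that $\xi(g_\tau)=\tau(\xi(g))$ whenever $r,s\le7$. Maps of this sort are a standard tool in constraint satisfaction [3].

An assignment to the variable set $D^2$ is a binary operation. Let $p_1,p_2$ be the two projections. A *switch* is a network $F$ over $\Gamma$ on $D^2$, together with a probability distribution on decoders, such that $F(p_1)<F(p_2)<\infty$ and
$$F(g)\ge\mathbb E_\xi\,F(p_{\xi(g)})\qquad\text{for every binary }g\in\mathcal C.\tag{1}$$
Here $F(g)$ denotes the cost of $g$.

## 5 Classifying First-Order MPE

**Theorem 1.** *Every language $\Gamma$ is in exactly one of the following classes, and the class can be computed from $\Gamma$.*

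**I.** *$\Gamma$ is cyclic. There is $N=N(|D|,k)$ such that every model of width at most $k$ has an order-uniform MPE for all $n\ge N$. For fixed $k$, an MPE can be found in time polynomial in the model size and $\log n$.*

**II.** *$\Gamma$ is tight but not cyclic. Every fixed model has an order-uniform MPE for all large $n$, and is solved in time polynomial in $\log n$. With the model as input, the MPE problem is NEXP-complete at width two, and no single threshold serves all models of width two.*

**III.** *$\Gamma$ is not tight. Some fixed model has an NEXP-complete MPE problem. That model lacks an order-uniform MPE for infinitely many $n$, and it is not domain-liftable unless EXP = NEXP.*

Suppose no table has an infinite entry, as in Markov logic with finite weights. Pruning then removes nothing, and tightness is equivalent to having symmetric fractional polymorphisms of all arities [14]. So class II is empty. In class I, a symmetric operation applied to the $n!$ permuted copies of an MPE gives a permutation-invariant MPE for every $n$. The order and the threshold are needed only because of hard constraints.

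### 5.1 Finding Uniform Assignments

We first show that, for tight languages, optimality can be checked one factor at a time.

**Proposition 1.** *Let $\Gamma$ be tight, and consider a feasible network over $\Gamma$. Suppose that on the variables of each factor, the assignment $u$ agrees with some MPE, which may depend on the factor. Then $u$ is an MPE.*

*Proof.* Discard variables that occur in no factor. Let $\mu$ be the LP point given by a uniformly random MPE. By tightness, $\mu$ is optimal. Every tuple and value used by $u$ has positive probability under $\mu$. Regarding $u$ as an LP point, $(1+\varepsilon)\mu-\varepsilon u$ is therefore feasible for small $\varepsilon>0$. Its cost is at least that of $\mu$, so $u$ costs no more than $\mu$. □

It remains to find an order-uniform assignment that looks locally like an MPE. The following theorem does this with a threshold that ignores the number of predicates.

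**Theorem 2.** *For all $d,k$ there is $N\ge k$ with the following property. Let $\mathbf A$ be an idempotent algebra with at most $d$ elements and a cyclic term operation. Take any finite set of predicates of arity at most $k$, and $n\ge N$. Let $S$ be a nonempty set of $A$-valued assignments to the ground atoms over $[n]$, closed under the operations of $\mathbf A$ and under permutations of $[n]$. Then there is an order-uniform assignment that, on the atoms over each set of $k$ individuals, agrees with some member of $S$.*

*Proof outline.* The full proof is in Appendix A. We keep a list of allowed values for each kind and shrink the lists until they are singletons. The first choice that uses the order destroys the symmetry under permutations. To continue, we replace the ordered population by oriented graphs, which can have many automorphisms. One round shrinks *all* lists equal to a given subuniverse, at the price of passing to a smaller graph. So $2^d$ rounds suffice, however many predicates there are. □

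For $k=2$, the statement follows with $N=3$ from the algebraic proof of the graph colouring dichotomy [6]. Our use of Fact 3 follows the pattern of Zhuk's theorem on constant tuples in symmetric relations [21, Lemma 4.4].

**Proposition 2.** *If $\Gamma$ is tight, every fixed model has an order-uniform MPE for all large $n$. If $\Gamma$ is cyclic, $n\ge N(|D|,k)$ suffices for every model of width at most $k$.*

*Proof.* If $M_n$ is infeasible, every assignment is an MPE. Otherwise, note that permutations of $[n]$ preserve MPEs.

Suppose $\Gamma$ is tight and $M$ has width at most $k$. Fix an MPE, and colour each increasing tuple $T$ of length at most $k$ by the values of the atoms $\kappa[T]$. For large $n$, Ramsey's theorem gives $k$ individuals on which this MPE is order-uniform. Let $u$ be the order-uniform extension to $[n]$. On any $k$ individuals, $u$ agrees with a permuted copy of the MPE. Each ground factor involves at most $k$ individuals, so Proposition 1 applies.

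Suppose $\Gamma$ is cyclic. If $g\in\mathcal C$ is cyclic, then $g^e$ is a cyclic operation of the core algebra. Let $S$ be the set of MPEs with values in $A$. It is nonempty, since we may apply $e$ to any MPE, and it has the closure properties in Theorem 2. That theorem, Fact 1 and Proposition 1 give the result. □

### 5.2 Algorithm and Complexity Analysis

---

**Algorithm 1:** ORDER-UNIFORM-MPE

**input:** a model $M$ of width at most $k$ over a cyclic language, and $n$

**if** $n<N(|D|,k)$ **then return** an MPE of $M_n$

**else return** an MPE of $M_n^\downarrow$, as one value per kind

---

The algorithm is correct by Proposition 2. In the first branch, the network is at most $N^k$ times as large as $M$. In the second, it has at most $k^k$ variables per predicate and $k^k$ factors per parfactor, and each multiplicity gains $O(k\log n)$ bits. Both networks are over $\Gamma$, so Fact 1 solves them in polynomial time.

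### 5.3 Hardness

**Proposition 3.** *If $\Gamma$ is not cyclic, then its core algebra has a subalgebra $Q$ with a homomorphism $h$ onto an algebra of projections on $\{1,2\}$. For every unary $\pi\in\mathcal C$ with values in $A$, let $\xi_\pi(g)$ be the index of the projection that $g^\pi$ induces on $\{1,2\}$. Then $\xi_\pi$ is a decoder.*

*Proof.* Suppose some $g\in\mathcal C$ restricted to a cyclic operation on $A$. Then $g(e(x_1),\dots,e(x_r))$ would be a cyclic member of $\mathcal C$, contrary to Lemma 1(b). So Fact 2 gives $Q$ and $h$. An operation and its minors agree on constant tuples, so $(g_\tau)^\pi=(g^\pi)_\tau$. Hence $\xi_\pi(g_\tau)=\tau(\xi_\pi(g))$. □

**Proposition 4.** *If $\Gamma$ is not tight, then it has a switch.*

*Proof outline.* The full proof is in Appendix B. From a network with an LP gap we form a language with one sort of values per variable. It is not cyclic, so it has decoders. A feasible assignment of the network gives a map that is constant on each sort. This map has finite cost in $J_1$, but it collapses $Q$ and so cannot be optimal. The difference in cost drives the switch. □

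**Proposition 5.**

(a) *If $\Gamma$ has a decoder, then the MPE problem with a width-two model as input is NEXP-hard.*

(b) *If $\Gamma$ has a switch, then some fixed model has an NEXP-hard MPE problem.*

*Proof.* A *theory* is a finite set of universally quantified three-literal clauses over Boolean predicates, each restricted by inequalities among its logical variables. Any universal relational sentence with equality can be turned into a theory by splitting on equality patterns and naming subformulas with new predicates. This adds no logical variables, and it takes polynomial time when their number is bounded.

*Encoding a theory.* For each Boolean predicate $P$ and $a\ne b$ in $D$, create a predicate $P_{ab}$ of the same arity. For each $a\in D$, create a nullary predicate $Z_a$. Under an assignment, the Boolean atom $P(\bar c)$ then *stores* a binary operation on $D$. Its value at $(a,b)$ is $P_{ab}(\bar c)$, and its value at $(a,a)$ is $Z_a$.

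Number the seven satisfying rows of a clause. For $i=1,2,3$, let $\tau_i(l)$ be $1$ if the $i$-th atom is true in row $l$, and $2$ otherwise. Add a copy of $J_7$, as parfactors with the logical variables and inequalities of the clause. In this copy, replace the variable $(y_{\tau_i(1)},\dots,y_{\tau_i(7)})$ by entry $(y_1,y_2)$ of the operation stored by the $i$-th atom.

These replacements are consistent. For $i\ne i'$, the pair $(\tau_i,\tau_{i'})$ takes all four values, so only constant tuples are named twice, and both names are the same $Z_a$. Each remaining variable of $J_7$ becomes a new predicate on the logical variables of the clause.

The encoding has two properties.

- (E1) Given a satisfying interpretation, let true atoms store $p_1$ and false atoms store $p_2$. Give each ground copy of $J_7$ the projection onto the row that holds. Then all copies are optimal.
- (E2) Suppose all ground copies are optimal. Each then holds some $g\in\mathcal C$, and its three atoms store the minors $g_{\tau_i}$. Given a decoder $\xi$, call an atom true if its operation is decoded as $1$. The clause then holds with row $\xi(g)$, so the theory is satisfied.

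To obtain a model over $\Gamma$, replace each crisp table by its original. This keeps the same feasible assignments. Call the cost of these factors *noise*, and the cost of the other factors the *clause cost*. Let $E_0$ be the number of ground clauses times the optimum of $J_7$. There is a constant $\varepsilon>0$ such that a feasible assignment has clause cost $E_0$ if all copies are optimal, and at least $E_0+\varepsilon$ otherwise.

*Part (a).* Tiling a $2^m\times2^m$ square with given tiles and a given initial pattern is NEXP-complete [9]. Use $2m$ unary predicates for coordinates and further unary predicates for tiles. A polynomial-size universal sentence in two variables says that distinct individuals have distinct coordinates, that each has one tile, that adjacent tiles match, and that the initial pattern is respected. It is satisfiable at $n=4^m$ exactly when a tiling exists.

Encode this sentence. Compute a bound $K$ on the absolute value of finite noise, and multiply the clause cost by an integer $w>2K/\varepsilon$. By (E1) and (E2), the minimum cost is at most $wE_0+K$ exactly when a tiling exists.

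*Part (b).* Every set of positive integers decidable in nondeterministic time $2^{O(\ell)}$, where $\ell$ is the binary length, is the set of finite model sizes of a relational first-order sentence [11]. By padding, some such set is NEXP-complete. Write its sentence as
$$\forall\bar X_1\exists Y_1\cdots\forall\bar X_s\exists Y_s\forall\bar X_{s+1}\,\psi,\qquad s\ge1.$$
Introduce *marked* predicates $R_i(\bar X_1,\dots,\bar X_i,Y_i)$. Assert that each $R_i$ is the graph of a partial function, and that $\bigwedge_iR_i$ implies $\psi$. Add a tautological clause for each $R_i$, so that every marked atom occurs in a clause.

This theory is satisfiable for every $n$, with the $R_i$ empty. Let $v(n)$ be the largest number of true marked atoms in a satisfying interpretation. Let $q(n)$ be the total size of the domains of the $s$ functions, a polynomial in $n$. Then $v(n)\le q(n)$, with equality exactly when the sentence has a model of size $n$.

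Encode the theory, and apply the switch network $F$ to the operation stored by each of the $m(n)$ marked atoms. Call the sum of these terms the *switch cost*, and put $\delta=F(p_2)-F(p_1)>0$. Among assignments in which all copies of $J_7$ are optimal, the minimum switch cost is
$$m(n)F(p_2)-\delta\,v(n).$$
Indeed, (E1) attains this value. For the lower bound, sum (1) over the marked atoms and apply (E2) to each decoder.

There are constants $K,a$ such that the three costs have absolute value at most $Kn^a$ on feasible assignments. Multiply the switch cost by $w_2=c_2n^a$ and the clause cost by $w_1=c_1n^{2a}$. Choose the integers $c_2$ and then $c_1$ so that, for all $n\geq1$,
$$w_2\delta>2Kn^a,\qquad w_1\varepsilon>2(w_2+1)Kn^a.$$
Unused logical variables supply the powers of $n$, so the model is fixed. By the second inequality, every MPE makes all copies of $J_7$ optimal. By the first, the minimum cost is at most
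$$w_1E_0+w_2\big(m(n)F(p_2)-\delta\,q(n)\big)+Kn^a$$
exactly when $v(n)=q(n)$. This bound is computable in time polynomial in $\log n$. □

### 5.4 Proof of Theorem 1

The classes partition the languages by Fact 1. Class I follows from Proposition 2 and Section 5.2.

For a fixed model over a tight language, Proposition 2 leaves finitely many small values of $n$ to tabulate. For all other $n$, we evaluate the constantly many assignments of $M_n^\downarrow$. The hardness in class II follows from Propositions 3 and 5(a). A common threshold for width two would put that problem in NP, and NP $\ne$ NEXP.

The hardness in class III follows from Propositions 4 and 5(b). If the hard model eventually had order-uniform MPEs, its problem would be in P, and P $\ne$ NEXP. An algorithm polynomial in $n$ would put the problem in EXP.

It remains to compute the class. Since P $\neq$ NEXP, the results above show that $\Gamma$ is cyclic exactly when it has no decoder, and tight exactly when it has no switch. Membership of an operation in $\mathcal C$ is a linear programming question, so we can list all decoders.

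The existence of a switch is also a linear programming question. The unknowns are a distribution on decoders, and nonnegative rational multiplicities for the finitely many factors on $D^2$ that are finite at both projections. After scaling, the constraints are
$$F(p_2)-F(p_1)=1,\qquad F(g)-F(p_1)\ge\Pr[\xi(g)=2]\quad\text{for all binary }g\in\mathcal C.\qquad\square$$

## 6 Several Populations and Evidence

The algorithm for class I extends to models with any number of disjoint populations and with named individuals. Evidence about named individuals may be given by ground factors over $\Gamma$.

First ground the named individuals, and every population with fewer than $N$ remaining members, absorbing them into the predicate names. For fixed width this enlarges the model polynomially. Then order the remaining populations one after another, and define kinds with respect to this order.

An order-uniform MPE still exists. Assume the ground network is feasible. Choose $N$ members of each population and index them by $[N]$. The $A$-valued MPEs, restricted to these members, form a set of assignments over $[N]$ to which Theorem 2 applies. Give each atom the value that the theorem provides for its kind.

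Now consider a ground factor. Send its $i$-th smallest individual to member $i$ of that individual's population. This preserves kinds and extends to a permutation of each population. So the factor agrees with an MPE, and Proposition 1 applies. The reduced network is built as before, with products of binomial coefficients as multiplicities.

## 7 Conclusion

We classified all finite sets of potential tables by the complexity of first-order MPE. Unless EXP = NEXP, a set of tables guarantees liftability exactly when it guarantees order-uniform MPEs on large populations. In that case the running time is polynomial in $\log n$. For the cyclic sets, the reduction to a propositional problem is efficient in the size of the model as well.

The threshold in Theorem 2 is enormous, since it comes from $2^{|D|}$ rounds of a construction that is at least doubly exponential. We do not know whether a threshold linear in $k$ suffices. The hard models use inequality constraints, and those of class III also use logical variables that occur in no atom. Finally, the classification concerns all models over a set of tables. A particular model in class III may still be easy because of its structure, which is what the tests of [1, 16] detect.

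## Appendix A – Proof of Theorem 2

We may assume $k\ge2$.

### A.1 Labelings and Lists

An *oriented graph* is a finite digraph without loops or 2-cycles. A *chain* is a tuple $(v_1,\dots,v_j)$, with $0\le j\le k$, such that $v_i\to v_l$ whenever $i<l$. A chain is determined by its set of vertices. Graph homomorphisms map chains to chains.

A *slot* is a pair $(\kappa,T)$ of a kind and a chain of length $|\kappa|$. A *labeling* $s$ gives each slot a value in $A$. Through a chain $(v_1,\dots,v_j)$, it induces an assignment to the atoms over $[j]$:
$$\kappa[(i_1,\dots,i_l)]\mapsto s\big(\kappa,(v_{i_1},\dots,v_{i_l})\big)\qquad(i_1<\dots<i_l).$$
The labeling is *valid* if every assignment induced in this way is the restriction of a member of $S$.

A *list system* $\Lambda$ gives each kind a nonempty subuniverse $\Lambda_\kappa$. It *solves* a graph if the graph has a valid labeling with $s(\kappa,T)\in\Lambda_\kappa$ for all slots. Such labelings are closed under the operations of $\mathbf A$, and they pull back along graph homomorphisms.

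The full lists $\Lambda_\kappa=A$ solve every oriented graph with at most $n$ vertices. To see this, identify the vertices with individuals, choose $s_0\in S$, and put $s(\kappa,T)=s_0(\kappa[T])$. This is valid because $S$ is closed under permutations.

**Lemma 2.** *Let $H$ be an oriented graph containing a chain of length $k$. There is an oriented graph $H^+$, depending only on $H$ and $k$ and admitting a homomorphism from $H$, with the following property. Suppose $\Lambda$ solves $H^+$, and $B$ is a subuniverse with at least two elements. Then the lists equal to $B$ can be replaced by proper subuniverses of $B$ so that the resulting system solves $H$.*

The lemma implies the theorem. Start with the transitive tournament on $[k]$, apply $H\mapsto H^+$ a total of $2^d$ times, and let $N$ be the number of vertices obtained. The full lists solve the last graph. Go back down the sequence, applying the lemma to the subuniverses with at least two elements in order of nonincreasing size. A subuniverse never reappears as a list after its turn, so we end with singleton lists that solve the transitive tournament.

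These singletons define an order-uniform assignment that agrees on $[k]$ with a member of $S$. A permutation that maps $[k]$ increasingly onto any other set of $k$ individuals gives agreement there too.

To prove the lemma, we build one graph for each case of Fact 3 and let $H^+$ be their disjoint union.

### A.2 The Affine Case

We use formal integer combinations of chains. For a combination $\Phi=\sum_i\lambda_if_i$ of homomorphisms from $H$ to $W$, write $\Phi(T)=\sum_i\lambda_if_i(T)$. The next lemma is an analogue for oriented graphs of the crystals of Ciardo and Živný [8].

**Lemma 3.** *There are an oriented graph $W$ and an integer combination $\Phi$ of homomorphisms $H\to W$, with coefficients summing to $1$, such that $\Phi(T)$ depends only on the length of the chain $T$.*

*Proof.* Call a combination of chains of length $j$ *null* if, for each $i\le j$, deleting the $i$-th entry turns it into zero. A *box* is a product
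$$(a_1-b_1)\otimes\dots\otimes(a_j-b_j)$$
in which all $2^j$ tuples are chains. We first claim that every null combination $\nu$ on an oriented graph is an integer combination of boxes in some oriented graph that contains the first as an induced subgraph.

For $j=0$, the empty chain is a box. For $j\ge1$, write $\nu=\sum_aa\otimes\nu_a$, where $\nu_a$ lies in the out-neighbourhood of $a$. Each $\nu_a$ is null, and $\sum_a\nu_a=0$. By induction, extend each out-neighbourhood by its own new vertices so that $\nu_a$ is a combination of boxes. Add arcs from $a$ to these new vertices. Then add one vertex $b$ with an arc to every other vertex. The identity $\nu=\sum_a(a-b)\otimes\nu_a$ proves the claim.

Now start with $W=H$ and $\Phi$ the identity. For $j=1,\dots,k$, suppose $\Phi(T)$ depends only on the length for chains shorter than $j$. Fix a chain $T_0$ of length $j$. For any other chain $T=(v_1,\dots,v_j)$, the difference $\Phi(T_0)-\Phi(T)$ is null. Enlarge $W$ so that it is a combination of boxes.

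For each of these boxes, add a new copy of $H\setminus T$ to $W$. Join its vertices to both $a_i$ and $b_i$ as the originals are joined to $v_i$. The pairs $\{a_i,b_i\}$ are disjoint, so this creates no 2-cycle. For $I\subseteq[j]$, let $f_I$ send $v_i$ to $b_i$ if $i\in I$ and to $a_i$ otherwise, and send the other vertices to their new copies. Each $f_I$ is a homomorphism.

The combination $\sum_I(-1)^{|I|}f_I$ maps $T$ to the box. It maps every chain that omits some $v_i$ to zero, and its coefficients sum to zero. Adding suitable multiples to $\Phi$ therefore makes $\Phi(T)=\Phi(T_0)$ and changes no other chain of length at most $j$. Do this for every $T\neq T_0$. □

Suppose $B$ is in the affine case and $\Lambda$ solves $W$, with labeling $s$. Iterating $x-y+z$ gives a term $t$ that acts on the quotient of $B$ as $\sum_i\lambda_ix_i$. Apply $t$ to the pullbacks of $s$ along the $f_i$. The result is a valid labeling $s'$ of $H$ within $\Lambda$.

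If $\Lambda_\kappa=B$, the class of $s'(\kappa,T)$ in the quotient is determined by $\kappa$ and $\Phi(T)$, and hence by $\kappa$ alone. This class is a proper subset of $B$, and it is a subuniverse by idempotence. Take it as the new list.

### A.3 The Strong Case

Replace each vertex of $H$ by two nonadjacent *twins* with the same neighbours. Call the resulting graph $\tilde H$, and its vertex set $V$.

**Lemma 4.** *There are an oriented graph $W\supseteq\tilde H$ and a group $G$ acting on $W$ by automorphisms with the following properties, where $G_T$ is the pointwise stabilizer of $T$.*

(G1) *Any two chains of $\tilde H$ of equal length are mapped to each other by an element of $G$.*

(G2) *For chains $T,T'$ of $\tilde H$, the subgroups $G_T$ and $G_{T'}$ generate $G_{T\cap T'}$.*

*Proof.* For $a,b\in\mathbb Z_3$, let $\chi(a,b)$ be $1$, $-1$ or $0$ according as $b-a$ is $1$, $-1$ or $0$. Let $m$ exceed the number of arcs of $\tilde H$. Form a set $\Omega$ that contains
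$$m+\sum_{u\to v}\chi(z_u,z_v)>0$$
copies of each $z\in\mathbb Z_3^V$. The rows and columns of $\chi$ sum to zero. Hence the number of points of $\Omega$ with pattern $(a_1,\dots,a_j)$ on a chain of length $j$ is
$$3^{|V|-j}\Big(m+\sum_{i<l}\chi(a_i,a_l)\Big).\tag{2}$$

The vertices of $W$ are all functions $\Omega\to\mathbb Z_3$. Put $x\to y$ if the pair $(x,y)$ has the pattern counts (2) for $j=2$. These counts are not symmetric, so $W$ is oriented. The coordinate functions embed $\tilde H$ in $W$. Let $G$ be the symmetric group of $\Omega$.

Property (G1) follows from (2). The group $G_T$ is generated by the transpositions of points that agree on $T$. If two points agree on $T\cap T'$, then some third point agrees with the first on $T$ and with the second on $T'$, because every $z$ occurs in $\Omega$. This gives (G2). □

Suppose $B$ is in the strong case, with family $\mathcal F$, and $\Lambda$ solves $W$. Let $\mathcal V$ be the set of valid labelings of $W$ within $\Lambda$. It is nonempty, closed under the operations, and invariant under $G$. From here on, slots and chains are those of $\tilde H$.

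By (G1), the set of values that $\mathcal V$ takes at $(\kappa,T)$ depends only on $\kappa$. If $\Lambda_\kappa=B$ and this set is smaller than $B$, take it as the new list. Call the remaining kinds with list $B$, and their slots, *open*. The projection of $\mathcal V$ to the open slots is subdirect in a power of $B$.

**Events.** For an open slot $x$ and $U\in\mathcal F$, we say that $x$ *carries* the *event*
$$E(x,U)=\{s\in\mathcal V:s(x)\in U\}.$$
Events are nonempty subsets of $\mathcal V$, and one event may be carried by several slots. If $(\kappa,T)$ carries $E$, then $G_T$ fixes $E$. By (G2), there is a least chain whose stabilizer fixes $E$. Call it the *support* of $E$.

The *type* of $E$ is the $G$-orbit of the pair consisting of its support and $E$. We need two observations.

- (T1) Events with the same type and the same support are equal. An element of $G$ that maps one pair to the other fixes the support, and so fixes the event.
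- (T2) The type of $E((\kappa,T),U)$ depends only on $\kappa$ and $U$. An element mapping $T$ to $T'$ maps one event to the other. It also maps support to support, since each is the least subchain whose stabilizer fixes the event.

Order the types linearly, with events of larger cardinality first. Go through the types in order, and *accept* an event if it meets every accepted event of an earlier type.

**Claim 1.** *Let $E'$ be accepted and disjoint from an event $E$ carried by $x$. Then $x$ carries an accepted event that is disjoint from $E$, and that either equals $E'$ or has an earlier type than $E'$.*

Let $U'$ be the set of values that members of $E'$ take at $x$. It misses the set that defines $E$, so $U'\in\mathcal F$ by (S1). The event $E(x,U')$ contains $E'$ and is disjoint from $E$. If the containment is strict, then $E(x,U')$ has an earlier type than $E'$. Every accepted event of a still earlier type meets $E'$, and hence meets $E(x,U')$. So $E(x,U')$ is accepted, which proves the claim.

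By Claim 1, $E(x,U)$ is rejected exactly when $U\cap U'=\emptyset$ for some accepted $E(x,U')$ of an earlier type. By (T2) and induction along the types, acceptance of $E((\kappa,T),U)$ therefore depends only on $\kappa$ and $U$. Moreover, an earliest event of each slot is accepted. So we can choose $U_\kappa\in\mathcal F$ for each open kind such that all the events $E((\kappa,T),U_\kappa)$ are accepted.

**Claim 2.** *Any two accepted events intersect.*

Suppose $E$ and $E'$ are accepted and disjoint. They must have the same type. No accepted event of an earlier type is disjoint from $E$, so by Claim 1 every slot that carries $E$ also carries $E'$.

Let $(\kappa,T)$ carry $E$, and let $T_0\subseteq T$ be the support of $E$. Form $T'$ by replacing each vertex of $T\setminus T_0$ with its twin. Then $T'$ is a chain and $T\cap T'=T_0$. An element of $G$ mapping $T$ to $T'$ fixes $T_0$, and so fixes $E$. Thus $(\kappa,T')$ carries $E$ too.

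Both slots therefore carry $E'$, so the support of $E'$ lies in $T_0$. Equal types have supports of equal length, so the two supports coincide. By (T1), $E=E'$, which is impossible for disjoint nonempty sets. This proves the claim.

By Claim 2 and (S2), some $s\in\mathcal V$ satisfies $s(\kappa,T)\in U_\kappa$ at every open slot. Take the sets $U_\kappa$ as the new lists and restrict $s$ to $H$. This proves Lemma 2, and with it Theorem 2. □

## Appendix B – Proof of Proposition 4

Let $I$ be a feasible network over $\Gamma$ whose pruned LP has a gap. We may assume that every variable occurs in a factor.

**A sorted language.** We borrow a construction from [13]. Let $D'=\{(x,a):a\in D_x\}$, and call $x$ the *sort* of $(x,a)$. For each factor $\phi(x_1,\dots,x_r)$ of $I$, define a table on $D'$ by
$$\phi'\big((x_1,a_1),\dots,(x_r,a_r)\big)=\phi(a_1,\dots,a_r),$$
with value $\infty$ on all other tuples. These tables form a language $\Gamma'$.

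The corresponding network $I'$ has the same feasible assignments, costs and pruned LP as $I$. So $\Gamma'$ is not cyclic, by Fact 1. Apply Lemma 1 and Proposition 3 to $\Gamma'$. This gives $\mathcal C'$, $e$, $A$, $\mathbf A$, $Q$, $h$, the decoders $\xi_\pi$, and a unary fractional polymorphism $\omega$ supported on maps into $A$. Members of $\mathcal C'$ preserve each sort, because a sort is the set of feasible values of a variable of $I'$.

**Decoders for $\Gamma$.** Every $g\in\mathcal C$ preserves each $D_x$. Lift it to an operation $g'$ on $D'$ that acts as $g$ on arguments of a common sort, and returns a fixed element of $A$ otherwise. Fractional polymorphisms lift in this way, so $g'\in\mathcal C'$.

The lift $p_1'$ restricts to an operation of $\mathbf A$, and it is commutative on arguments of different sorts. It induces a projection on $\{1,2\}$, so elements of $Q$ with different $h$-values have the same sort. Since $h$ is onto, all of $Q$ lies in one sort $x_0$.

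Lifting commutes with minors on arguments of a common sort, and $\xi_\pi$ only examines such arguments. Hence $g\mapsto\xi_\pi(g')$ is a decoder for $\Gamma$. Drawing $\pi$ from $\omega$ gives our distribution on decoders.

**Two states with different costs.** Choose $c_1,c_2\in Q$ with $h(c_i)=i$. By the definition of $D_{x_0}$, some feasible assignment $\sigma$ of $I'$ has $\sigma(x_0)=c_2$. After applying $e$, we may assume that its values lie in $A$. Define $\beta:D'\to A$ by $\beta(x,a)=\sigma(x)$.

Let $J$ be the network $J_1$ for $\Gamma'$. The identity is feasible for $J$, so each factor of $J$ has the sorts of the corresponding factor of $I$. Since $\sigma$ is feasible for $I'$, the map $\beta$ is feasible for $J$. The map $e$ is an MPE of $J$.

Let $\mathcal B$ be the set of maps $f(e,\beta)$, where $f$ ranges over the binary operations of $\mathbf A$. It is closed under the operations of $\mathbf A$. Its members preserve sorts and are feasible for $J$. For $b=f(e,\beta)$ and $c\in Q$, we have $b(c)=f(c,c_2)\in Q$. Put $\eta(b)=h(b(c_1))$. Then $\eta$ is a homomorphism to $\{1,2\}$, with $\eta(e)=1$ and $\eta(\beta)=2$.

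If $\eta(b)=2$, then $f$ induces the second projection. So $b$ maps $Q$ into its proper subset $h^{-1}(2)$, and is not injective on $A$. By Lemma 1, $b$ is not an MPE of $J$.

Let $b_1=e$, and let $b_2$ be a cheapest member of $\mathcal B$ with $\eta=2$. Then $J(b_1)<J(b_2)<\infty$, and $J(b)\ge J(b_{\eta(b)})$ for all $b\in\mathcal B$.

**The switch.** For binary $g\in\mathcal C$,
$$J\big(g'(b_1,b_2)\big)\ \ge\ \mathbb E_\pi J\big(\pi\circ g'(b_1,b_2)\big)\ =\ \mathbb E_\pi J\big((g')^\pi(b_1,b_2)\big)\ \ge\ \mathbb E_\pi J\big(b_{\xi_\pi(g')}\big).$$
The first step holds because $\omega$ is a fractional polymorphism. The second holds because the permutation $\rho$ in $(g')^\pi$ preserves the tables on $A$. The third holds because $(g')^\pi(b_1,b_2)$ lies in $\mathcal B$ and has $\eta$-value $\xi_\pi(g')$.

To obtain $F$, drop the crisp factors of $J$ and replace each $\phi'$ by $\phi$. Rename each variable $u\in D'$ as the pair $(b_1(u),b_2(u))$ with its sorts erased. Then $F(g)=J(g'(b_1,b_2))$ for every binary $g\in\mathcal C$. In particular $F(p_i)=J(b_i)$, and the display above is (1). □

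## Appendix C – Proof of Lemma 1

Fix $r$. Each choice $i=(\phi,t_1,\dots,t_r)$ of a table and $r$ tuples of finite cost gives a factor on the variables $D^r$. Its value at an operation $g$ is $\phi(g(t_1,\dots,t_r))$. Let $\mathcal P$ be the set of operations at which all these factors are finite. For $g\in\mathcal P$, put
$$a_{i,g}=\phi(g(t_1,\dots,t_r))-\frac1r\sum_l\phi(t_l).$$
Fractional polymorphisms are exactly the distributions on $\mathcal P$ with $\mathbb E\,a_{i,g}\le0$ for all $i$.

For a nonnegative integer vector $z$, let $J(z)$ contain $z_i$ copies of factor $i$, together with the crisp version of every factor. Its feasible assignments are $\mathcal P$. The cost of $g$ exceeds the average cost of the projections by $z\cdot a_g$.

(a) For each $g_0\in\mathcal P\setminus\mathcal C$, Farkas' lemma gives $z$ with $z\cdot a_g\ge0$ on $\mathcal P$ and $z\cdot a_{g_0}>0$. Sum these vectors, and let $J_r$ be the resulting network. Every fractional polymorphism has $\mathbb E\,z\cdot a_g\le0$, so $z\cdot a_g=0$ exactly on the members of $\mathcal C$.

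The projections lie in $\mathcal C$, as the uniform distribution on them shows. A composition of members of $\mathcal C$ preserves the MPEs of $J_r$. Applying it to the projections shows that it is itself an MPE of $J_r$, so it lies in $\mathcal C$.

For (b) and (c) we use a second form of Farkas' lemma. If no fractional polymorphism is supported on a set $\mathcal G\subseteq\mathcal P$, then some $z$ has $z\cdot a_g>0$ on $\mathcal G$. In that case no MPE of $J(z)$ lies in $\mathcal G$.

(b) Let $f\in\mathcal C$ be cyclic of arity $r$, and let $\mathcal G$ consist of the cyclic members of $\mathcal P$. If such a $z$ exists, summing its images under rotation of $(t_1,\dots,t_r)$ gives one that is invariant under rotation. The $r$ rotations of an MPE of $J(z)$ are then MPEs. Applying $f$ to them gives a cyclic MPE, a contradiction.

(c) Choose a unary member of $\mathcal C$ with smallest range, and let $e$ be a power of it with $e\circ e=e$. By minimality, every unary member of $\mathcal C$ is injective on the range $A$ of $e$. Applying $e$ to an MPE of any $J(z)$ gives an MPE with values in $A$. So some unary fractional polymorphism $\omega$ is supported on maps into $A$.

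The unary members of $\mathcal C$ that map $A$ into $A$ induce a group of permutations of $A$, and this group preserves finiteness of cost. Take a unary fractional polymorphism whose support contains all unary members of $\mathcal C$, and follow it by $\omega$. The result is a fractional polymorphism that, on $A$, gives positive probability to exactly the elements of this group. Apply its inequality to a cheapest tuple in an orbit of finite-cost tuples. It follows that all tuples in the orbit have the same cost. □

## References

[1] U. Apsel and R. I. Brafman. Exploiting uniform assignments in first-order MPE. *UAI*, 2012.

[2] L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1), 2012.

[3] L. Barto, J. Opršal and M. Pinsker. The wonderland of reflections. *Israel Journal of Mathematics* 223, 2018.

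[4] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[5] H. H. Bui, T. N. Huynh and S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013.

[6] A. A. Bulatov. H-coloring dichotomy revisited. *Theoretical Computer Science* 349(1), 2005.

[7] A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[8] L. Ciardo and S. Živný. Approximate graph colouring and the hollow shadow. *STOC*, 2023.

[9] M. Fürer. The computational complexity of the unconstrained limited domino problem. *Logic and Machines*, LNCS 171, 1984.

[10] M. Jaeger. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming* 15(2), 2015.

[11] N. D. Jones and A. L. Selman. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic* 39(1), 1974.

[12] B. Klin, E. Kopczyński, J. Ochremiak and S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.

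[13] V. Kolmogorov, A. Krokhin and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing* 46(3), 2017.

[14] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44(1), 2015.

[15] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. *ICALP*, 2015.

[16] H. Mittal, P. Goyal, V. Gogate and P. Singla. New rules for domain independent lifted MAP inference. *NIPS*, 2014.

[17] S. Sarkhel, D. Venugopal, P. Singla and V. Gogate. Lifted MAP inference for Markov logic networks. *AISTATS*, 2014.

[18] V. Sharma, N. A. Sheikh, H. Mittal, V. Gogate and P. Singla. Lifted marginal MAP inference. *UAI*, 2018.

[19] J. Thapper and S. Živný. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM Journal on Computing* 46(4), 2017.

[20] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67(5), 2020.

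[21] D. Zhuk. Strong subalgebras and the constraint satisfaction problem. *Journal of Multiple-Valued Logic and Soft Computing* 36, 2021. Numbering follows arXiv:2005.00593.
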